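# INDEPENDENT SAMPLING IS OPTIMAL IN THE HAUSDORFF METRIC AMONG STATIONARY β-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent points on a compact set of dimension $b$ approach it, in the Hausdorff metric, at the rate $(\ln n/n)^{1/b}$, and several classes of dependent sequences are known to reach this rate. We prove that no stationary $\beta$-mixing sequence does better, except along a thin set of sample sizes. No mixing rate, local dependence condition or regularity of the marginal law is assumed. On a closed manifold the constant in our lower bound is exactly that of independent uniform points. The result applies to every aperiodic positive Harris chain. There are no exceptional sample sizes when $\beta_n\ln n\to0$. Examples show that this condition and our notion of thinness are both sharp. The theorem fails for $\rho$-mixing, and hence for strong mixing: we construct a $\rho$-mixing sequence with uniform marginals for which $\ln n$ is replaced by $(\ln\ln n)^3$.

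**Keywords:** Hausdorff metric, covering radius, $\beta$-mixing, $\rho$-mixing, Harris chain, coupon collector, lower bound.

**2020 Mathematics Subject Classification:** Primary 60G10, 60D05. Secondary 60J05, 62G05.

**Contents**

1. Introduction
2. A lower bound for all β-mixing sequences
3. An approach based on good cuts
4. Explicit examples
5. Proofs

## 1. INTRODUCTION

The Hausdorff distance between two compact subsets of $\mathbb R^d$ is
$$d_H(A,B)=\max\Big(\sup_{x\in A}\inf_{y\in B}\|x-y\|,\ \sup_{y\in B}\inf_{x\in A}\|x-y\|\Big).$$
Let $(X_t)_{t\in\mathbb Z}$ be a stationary sequence whose marginal law $\mu$ has compact support $\mathbb M\subset\mathbb R^d$, and put $\mathbb X_n=\{X_1,\dots,X_n\}$. Then $d_H(\mathbb X_n,\mathbb M)$ is the radius of the largest hole that the sample leaves in $\mathbb M$. It governs set estimation [7] and the estimation of persistence diagrams [5].

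For independent variables this quantity is well understood. Its mean is $O((\ln n/n)^{1/b})$ under the $(a,b)$-standard assumption, which asks that $\mu(B(x,\epsilon))\ge a\epsilon^b$ for $x\in\mathbb M$ and small $\epsilon$ (see [5]). For uniform points on a smooth closed manifold of dimension $b$,
$$\frac{n\,d_H(\mathbb X_n,\mathbb M)^b}{\ln n}\longrightarrow\frac{\operatorname{vol}(\mathbb M)}{\omega_b}\quad\text{in probability},\tag{1}$$
where $\omega_b$ is the volume of the unit ball of $\mathbb R^b$. See Janson [13], and [17, 19] for related limit laws.

For dependent variables, Kallel and Louhichi [14] proved consistency. Louhichi [16] then obtained the upper bound $O((\ln n/n)^{1/b})$ for sequences with a positive minimal index, and for polynomially $\beta$-mixing sequences under a local dependence condition. This rate is sharp over those classes because they contain independent sequences. That leaves open whether it is the true rate of a *given* sequence. Dependence could help: a chain might steer away from the places it has visited, and deterministic sequences achieve $n^{-1/b}$.

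We show that $\beta$-mixing alone rules this out. For every stationary $\beta$-mixing sequence supported by a closed $b$-dimensional manifold,
$$\limsup_{n\to\infty}\frac{n\,d_H(\mathbb X_n,\mathbb M)^b}{\ln n}\ \ge\ \frac{\operatorname{vol}(\mathbb M)}{\omega_b}\quad\text{a.s.}\tag{2}$$
More precisely, the lower bound holds in probability outside a set of sample sizes which is thin in the following sense.

**Definition 1.1.** *A set $\mathcal E\subset\{3,4,\dots\}$ is thin if $\sum_{n\in\mathcal E}(n\ln n\ln\ln n)^{-1}<\infty$.*

The complement of a thin set is infinite, and has upper logarithmic density one. If $\beta_n\ln n\to0$, no exceptional set is needed. This condition has the same form as Berman's condition on Gaussian covariances [3].

The lower bounds with the factor $\ln n$ that we know of for dependent data rely on a specific structure. They concern reversible chains and random walks on graphs (Aldous [1], Feige [12]), Brownian motion on manifolds [8], independent random subsets of a finite set [11], and lacunary sequences (Peres and Yang [20, 21]). For $\psi$-mixing systems, Zhao [22] identifies the exponent of the cover time. We know of no earlier bound such as (2) under a mixing assumption without a rate.

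Two ingredients of our proof come from earlier work. The second moment method for uncovered points is classical, and is developed for general random coupons in [11]. Compensated survival weights are used for gap problems in [21]. What is new is the way these weights are controlled by total variation alone.

Section 2 states the main results and Section 3 describes the method. Section 4 gives an application and three examples showing that the statements cannot be improved. The proofs are in Section 5.

Throughout, $[\cdot]$ is the integer part, $B(x,\epsilon)$ is a closed ball, and $cst$ is a positive constant whose value may change. Intervals of times are intervals of integers.

## 2. A LOWER BOUND FOR ALL β-MIXING SEQUENCES

Let $\beta_n$ be the total variation distance $\sup_A|P(A)-Q(A)|$ between the law of $((X_t)_{t\le0},(X_t)_{t\ge n})$ and the product of its two marginals. The sequence is $\beta$-mixing if $\beta_n\to0$. It is then ergodic [4].

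### 2.1. A coupon collector theorem

Independent draws need about $N\ln N$ steps to visit $N$ equally likely sets [10]. Our first theorem says that $\beta$-mixing draws are no faster.

**Theorem 2.1.** *Let $(X_t)$ be a stationary $\beta$-mixing sequence in a standard Borel space, with marginal law $\mu$. Let $\gamma>0$, $\tau\in]0,1[$ and $\eta=(1-\tau)/3$. For each large $N$, let $\mathcal C_N$ be a finite family of at least $\gamma N$ disjoint measurable sets, each of $\mu$-measure at most $1/N$. Let $U_N$ be the number of these sets that contain none of $X_1,\dots,X_{[\tau N\ln N]}$.*

1. *If $\beta_n\ln n\to0$, then $\mathbb P(U_N\ge N^\eta/2)\to1$.*
2. *In general, given integers $N_k\in[2^k,2^{k+1}]$, there is a set $\mathcal K$ with $\sum_{k\in\mathcal K}(k\ln k)^{-1}<\infty$ such that $\mathbb P(U_{N_k}\ge N_k^\eta/2)\to1$ as $k\to\infty$ outside $\mathcal K$.*

### 2.2. The Hausdorff metric

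**Definition 2.2.** *Let $a\ge0$ and $b>0$. The law $\mu$ satisfies the reverse $(a,b)$-standard assumption if, for each $a'>a$, there is $\gamma>0$ with the following property. For all small $\epsilon$, there are at least $\gamma\epsilon^{-b}$ disjoint balls of radius $\epsilon$, centred in $\mathbb M$, each of $\mu$-measure at most $a'\epsilon^b$.*

This assumption only requires the support to be large enough.

**Proposition 2.3.** *Let $\mu$ be any probability measure with compact support $\mathbb M$.*

1. *Suppose that, for small $\epsilon$, there are at least $cst\,\epsilon^{-b}$ disjoint balls of radius $\epsilon$ centred in $\mathbb M$. Then the reverse $(a,b)$-standard assumption holds for some finite $a$.*
2. *Suppose that $\mathbb M$ has positive volume in a $b$-dimensional $C^1$ submanifold of $\mathbb R^d$, possibly $\mathbb R^d$ itself. Let $f_0$ be the essential infimum over $\mathbb M$ of the density of the absolutely continuous part of $\mu$. Then the assumption holds with $a=\omega_bf_0\le\omega_b/\operatorname{vol}(\mathbb M)$.*

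Here is the main result, with the convention $1/0=\infty$.

**Theorem 2.4.** *Let $(X_t)$ be a stationary $\beta$-mixing sequence whose marginal law satisfies the reverse $(a,b)$-standard assumption. There is a thin set $\mathcal E$ such that, for every $\lambda<1/a$,*
$$\lim_{n\to\infty,\ n\notin\mathcal E}\ \mathbb P\Big(d_H(\mathbb X_n,\mathbb M)^b>\lambda\,\frac{\ln n}{n}\Big)=1.\tag{3}$$
*In particular,*
$$\limsup_{n\to\infty}\frac{n\,d_H(\mathbb X_n,\mathbb M)^b}{\ln n}\ge\frac1a\ \text{ a.s.},\qquad \liminf_{n\to\infty,\ n\notin\mathcal E}\Big(\frac n{\ln n}\Big)^{1/b}\mathbb E\big(d_H(\mathbb X_n,\mathbb M)\big)\ge a^{-1/b}.$$
*If $\beta_n\ln n\to0$, one can take $\mathcal E=\emptyset$.*

Together with Proposition 2.3, this gives (2). By (1), the constant is the best possible.

*Application to Markov chains.* Neither reversibility nor a stationary start is needed.

**Corollary 2.5.** *Let $(\Phi_t)_{t\ge0}$ be an aperiodic positive Harris chain on a standard Borel space, with invariant law $\pi$ and any initial law. Let $X_t=g(\Phi_t)$, with $g$ measurable. Suppose that $\mu=\pi\circ g^{-1}$ has compact support $\mathbb M$ and satisfies the reverse $(a,b)$-standard assumption. Then the conclusions of Theorem 2.4 hold, where $\beta_n$ refers to the stationary version.*

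## 3. AN APPROACH BASED ON GOOD CUTS

Berbee's coupling [2] makes blocks of the sample independent by changing a small proportion of the points. This is not enough here. Only a vanishing proportion of the sets in $\mathcal C_N$ is unvisited, and the changed points could fill all of them. We use instead the set of times at which the past and the future are almost independent.

Fix $\gamma,\tau,\eta$ as in Theorem 2.1. Choose $\delta\in]0,1/10[$ so small that
$$\kappa:=\frac{1+\delta}{(1-\delta)^4}\quad\text{satisfies}\quad\kappa(\kappa+\delta)\le1+\eta .$$

Let $Y$ be a stationary ergodic sequence with coefficients $\beta^Y_n$, and let $p\ge1$. For $c\in\mathbb Z$, let $\mathbb P^c$ be the law under which $(Y_t)_{t\le c}$ and $(Y_t)_{t\ge c+p}$ are independent and keep their distributions. Let $L_{c,v}$ be the likelihood ratio of $\mathbb P$ to $\mathbb P^c$ on
$$\sigma(Y_t:\ t\le c\ \text{ or }\ c+p\le t\le v).$$
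It equals $+\infty$ on the singular part, and equals $1$ if $v<c+p$. We take versions that commute with the shift.

We call $c$ a *good cut* if $|L_{c,v}-1|\le\delta$ for all $v$, and a *bad cut* otherwise. Consider the union of all finite intervals in which the proportion of bad cuts exceeds $\delta$. Let $R_c=R_c(Y,p)$ be the length of the maximal interval of this union that contains $c$, with $R_c=0$ if there is none. By construction:
$$\text{an interval of length}>R_c\text{ containing }c\text{ has a proportion}\ge1-\delta\text{ of good cuts.}\tag{4}$$

**Lemma 3.1.** *Suppose that $\beta^Y_p\le\delta^2/8$.*

1. *$\mathbb P(R_0>0)\le4\beta_p^Y/\delta^2$, and $R_0<\infty$ a.s.*
2. *If $I$ is an interval of length $w$, then $\mathbb P(\max_{c\in I}R_c\ge N)\le\mathbb E\big((1+w/R_0)\mathbf 1_{R_0\ge N}\big)$.*
3. *Put $T_s=p+R_{s-p}$. For $u<s$ and any measurable set $C$,*
$$\mathbb P\big(Y_s\in C,\ T_s\le s-u\ \big|\ Y_t,\ t\le u\big)\le\kappa\,\mathbb P(Y_0\in C).\tag{5}$$

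Thus $T_s$ acts as a random memory length. It is finite, but we know nothing about its tail. The next proposition shows which values of this length matter at scale $N$. Put $m=[N/\ln^4N]$ and
$$\varphi_N(r)=\min\Big(1,\frac rm\Big)\mathbf 1_{r\le2N}+\frac{\mathbf 1_{N^\eta<r\le m}}{\ln(N/r)},\qquad\psi_N(r)=\Big(1+\frac{2N\ln N}r\Big)\mathbf 1_{r\ge N}.$$

**Proposition 3.2.** *In the setting of Theorem 2.1, let $p=p_N\le N$ satisfy $\beta_p\le\delta^2/8$, and let $R=R(X,p)$. For large $N$ there is a subfamily $\mathcal S_N\subset\mathcal C_N$ of $\lceil N^{1-\eta}\rceil$ sets with the following property.*

*Let $O=O_N$ be any measurable set containing all the sets of $\mathcal S_N$. Put $Z_t=X_t$ if $X_t\in O$, and $Z_t=*$ otherwise. Suppose that $\beta_1^Z\le\delta^2/8$, and let $R'=R(Z,1)$. Then $\mathbb P(U_N\ge N^\eta/2)\to1$ along any sequence $N\to\infty$ on which*
$$e_N:=\ln N\ \mathbb E\varphi_N(p+R_0)+\mathbb E\psi_N(R_0)+\mathbb E\psi_N(R_0')\longrightarrow0.\tag{6}$$

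The sequence $Z$ is introduced because it can be cut without leaving a gap. Replacing $Z_1,\dots,Z_{p-1}$ by $*$ changes the joint law and the product law by at most $p\mu(O)$ each, so
$$\beta_1^Z\le\beta_p+2p\,\mu(O).\tag{7}$$
No mixing rate is needed because each value $r$ contributes to (6) at few dyadic scales $N$.

## 4. EXPLICIT EXAMPLES

### 4.1. The Möbius Markov chain on the circle

This chain, introduced by Kato [15], has the invariant density $(1-|\phi|^2)/(2\pi|z-\phi|^2)$ on the unit circle, for some $|\phi|<1$. By [16, Proposition 4.3], it is geometrically $\beta$-mixing and $\mathbb E(d_H(\mathbb X_n,\mathbb M))=O(\ln n/n)$. Theorem 2.4 gives
$$\liminf_{n\to\infty}\frac n{\ln n}\,\mathbb E\big(d_H(\mathbb X_n,\mathbb M)\big)\ge\pi\,\frac{1+|\phi|}{1-|\phi|},$$
so $\ln n/n$ is its exact rate. In the same way, the upper bound of [16, Corollary 3.5] is the exact rate of each sequence to which it applies, provided that $\mathbb M$ is as in Proposition 2.3.

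### 4.2. The condition $\beta_n\ln n\to0$ is sharp

**Proposition 4.1.** *Let $(b_n)$ decrease to $0$, with $\limsup b_n\ln n>0$. There is a stationary sequence, uniformly distributed on $[0,1]$, with $\beta_n=O(b_n)$, such that for every $\lambda>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big(d_H(\mathbb X_n,[0,1])\le\lambda\ln n/n\big)>0.$$

The construction is a stationary, multiscale version of the coupon collector with a lottery in [11, Example 2.3].

### 4.3. The size of the exceptional set is sharp

For a set $\mathcal R$ of positive integers, let $\mathcal E_{\mathcal R}=\bigcup_{r\in\mathcal R}[2^{2^r},2^{2^{r+1}}[$. This set is thin if and only if $\sum_{r\in\mathcal R}1/r<\infty$.

**Proposition 4.2.** *Let $\mathcal R$ be infinite. The set $\mathcal E_{\mathcal R}$ is thin if and only if there is a stationary $\beta$-mixing sequence with support $[0,1]$ such that $n\,d_H(\mathbb X_n,[0,1])/\ln n\to0$ in probability along $\mathcal E_{\mathcal R}$.*

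### 4.4. A ρ-mixing sequence that beats independent sampling

Let $\rho_n$ be the maximal correlation between square integrable functions of $(X_t)_{t\le0}$ and of $(X_t)_{t\ge n}$. The sequence is $\rho$-mixing if $\rho_n\to0$. This implies strong mixing [4].

**Theorem 4.3.** *For every $d\ge1$ there is a stationary $\rho$-mixing sequence, uniformly distributed on $[0,1]^d$, such that*
$$d_H(\mathbb X_n,[0,1]^d)=O\Big(\Big(\frac{(\ln\ln n)^3}{n}\Big)^{1/d}\Big)\quad\text{a.s.}$$

On a finite set, self-balancing samplers are known to beat the coupon collector [9, 18]. Here a single stationary mixing sequence does so at all scales.

## 5. PROOFS

### 5.1. Proof of Lemma 3.1

Let $A_+$ and $A_-$ be the events that $(L_{0,v})_v$ first leaves $[1-\delta,1+\delta]$ upwards and downwards. Splitting according to the exit time gives
$$\mathbb P(A_+)\ge(1+\delta)\mathbb P^0(A_+),\qquad\mathbb P(A_-)\le(1-\delta)\mathbb P^0(A_-).$$
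Since $|\mathbb P(A_\pm)-\mathbb P^0(A_\pm)|\le\beta_p^Y$, we get $\mathbb P(A_\pm)\le(1\pm\delta)\beta^Y_p/\delta$. So a cut is bad with probability at most $2\beta_p^Y/\delta$.

Consider the intervals of length at most $r$ that meet $[1,t]$ and have a proportion of bad cuts above $\delta$. They have a subfamily with the same union that covers each point at most twice. The size of this union is therefore at most $2/\delta$ times the number of bad cuts in $[1-r,t+r]$. Take expectations, divide by $t$, and let $t\to\infty$ and then $r\to\infty$. This gives $\mathbb P(R_0>0)\le4\beta_p^Y/\delta^2\le1/2$. By the ergodic theorem, $R_c=0$ for infinitely many $c$ in both directions. This proves the first item.

By stationarity, the expected number of maximal intervals of length $r$ that meet $I$ is $(w+r-1)\mathbb P(R_0=r)/r$. Summing over $r\ge N$ proves the second item.

If $T_s\le s-u$, the interval $[u,s-p]$ has length greater than $R_{s-p}$. By (4), $\mathbf 1_{T_s\le s-u}$ is at most $(1-\delta)^{-1}$ times the average of $\mathbf 1_{L_{c,s}\le1+\delta}$ over $c\in[u,s-p]$. For such $c$ and for $F\in\sigma(Y_t,t\le u)$,
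$$\mathbb P(F,\ Y_s\in C,\ L_{c,s}\le1+\delta)\le(1+\delta)\,\mathbb P(F)\,\mathbb P(Y_0\in C).$$
This proves (5). □

### 5.2. Proof of Proposition 3.2

We call the elements of $\mathcal C_N$ *cells*, and denote them by $x,y$. Let $T_s=p+R_{s-p}$, $M=\lceil\tau N\ln N/m\rceil$ and $n=Mm$. Throughout, $N$ is large, so that $n\le N\ln N$. Limits are taken along a sequence satisfying (6).

**Step 1. Choice of $\mathcal S_N$.** Put $\varepsilon=(2/\gamma)\ln N\ \mathbb E\varphi_N(T_0)$, so that $\varepsilon\to0$. Let $\mathcal G$ be the family of cells $x$ such that
$$n\,\mathbb E\big(\varphi_N(T_0)\mathbf 1_{X_0\in x}\big)\le\varepsilon.\tag{8}$$
The left sides add up to at most $\gamma N\varepsilon/2$. Hence $|\mathcal G|\ge\gamma N/2$. Let $c_1=4e^{10}$, and define for $x\ne y$
$$q(x,y)=n\,\mathbb P\big(X_0\in x,\ T_0\le2N,\ X_{-t}\in y\text{ for some }0<t<T_0\big),$$
$$\Psi(x,y)=\min\big(N^{1-2\eta},\,e^{2c_1q(x,y)}\big)\ge1.$$
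Among the subfamilies of $\mathcal G$ of size $\lceil N^{1-\eta}\rceil$, let $\mathcal S=\mathcal S_N$ minimize the average of $\Psi$ over ordered pairs of distinct cells. This choice does not involve $O$. We claim that
$$\frac1{|\mathcal S|(|\mathcal S|-1)}\sum_{x\ne y\in\mathcal S}\Psi(x,y)\longrightarrow1.\tag{9}$$

By comparison with a random subfamily, it suffices to prove (9) with $\mathcal G$ in place of $\mathcal S$. Fix $x\in\mathcal G$. Let $r_i=me^{-i}$ for $0\le i\le i_1$, where $i_1$ is the last index with $r_i\ge N^\eta$. Define $q_i(x,y)$ like $q(x,y)$, with $T_0\le r_i$ instead of $T_0\le2N$. By (8),
$$q(x,y)\le\varepsilon+q_0(x,y),\qquad q(x,y)\le\varepsilon\ln(N/r_i)+q_i(x,y).$$
The cells are disjoint, so $\sum_yq_i(x,y)\le r_i\,n\mu(x)\le r_i\ln N$. The decreasing families
$$\mathcal Y_i=\{y\ne x:\ q_i(x,y)>1/\ln N\}$$
therefore satisfy $|\mathcal Y_i|\le r_i\ln^2N$. We distinguish three cases.

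- Outside $\mathcal Y_0$, we have $\Psi(x,y)\le1+o(1)$.
- On $\mathcal Y_i\setminus\mathcal Y_{i+1}$, we have $\Psi(x,y)\le cst\,(N/r_i)^{1/4}$ once $2c_1\varepsilon\le1/4$. Together these families contribute at most $cst\,N(m/N)^{3/4}\ln^2N=o(N)$ to $\sum_y\Psi(x,y)$.
- The family $\mathcal Y_{i_1}$ contributes at most $eN^\eta\ln^2N\cdot N^{1-2\eta}=o(N)$.

These bounds are uniform in $x\in\mathcal G$, and (9) follows.

**Step 2. Removing the distant past.** Let
$$\mathcal F_v=\sigma(Z_t,\ t\le v),\qquad\mathcal F_{c,v}=\sigma(Z_t,\ c<t\le v),$$
the latter being trivial if $v\le c$. Define
$$G=\{R_c<N\text{ and }R'_c<N\text{ for all }c\in[-2N,n]\},\qquad g_c=\mathbb P(G\mid\mathcal F_{c,n}),$$
$$G^*=G\cap\{g_c\ge1-\delta\text{ for all }c\in[-2N,n]\},\qquad A_v=\{\mathbb P(G^*\mid\mathcal F_v)\ge1-\delta\}.$$
Lemma 3.1 and (6) give $\mathbb P(G)\to1$. Two applications of Doob's maximal inequality then give $\mathbb P(G^*)\to1$ and
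$$\mathbb P(A_1\cap\dots\cap A_n)\longrightarrow1.\tag{10}$$
Note that on $G$ we have $T_s\le2N$ for $1\le s\le n$.

**Lemma 5.1.** *Let $K\subset[-2N,n]$ be an interval of length $N$. Let $u\le v\le n$, with $v\ge\max K$, and let $E\in\mathcal F_{\max K,v}$. Then*
$$\mathbb P(E\cap A_v\mid\mathcal F_u)\le\frac\kappa N\sum_{c\in K}\mathbb P(E\cap G\mid\mathcal F_{c,u}).$$

**Proof of Lemma 5.1.** Here the cuts, $\mathbb P^c$ and $L_{c,v}$ refer to $(Z,1)$. Let $F\in\mathcal F_u$. The definition of $A_v$, followed by (4), gives
$$\mathbb P(F\cap E\cap A_v)\le\frac{\mathbb P(F\cap E\cap G^*)}{1-\delta}\le\frac1{(1-\delta)^2N}\sum_{c\in K}\mathbb P\big(F\cap E\cap G^*\cap\{c\text{ is good}\}\big).$$
Fix $c$, and let $F'=F\cap\{L_{c,u}\ge1-\delta\}\in\mathcal F_u$. The event in the last sum is contained in
$$F'\cap E\cap\{g_c\ge1-\delta\}\cap\{L_{c,n}\le1+\delta\}.$$
Its probability is thus at most $\frac{1+\delta}{1-\delta}\,\mathbb E^c(\mathbf 1_{F'}\mathbf 1_E\,g_c)$.

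Under $\mathbb P^c$, the $\sigma$-field $\mathcal F_{c,n}$ is independent of $\mathcal F_c$ and carries its original law. Since $\mathbf 1_Eg_c$ is $\mathcal F_{c,n}$-measurable,
$$\mathbb E^c(\mathbf 1_E\,g_c\mid\mathcal F_u)=\mathbb E(\mathbf 1_E\,g_c\mid\mathcal F_{c,u})=\mathbb P(E\cap G\mid\mathcal F_{c,u})=:h.$$
Finally, $\mathbb E^c(\mathbf 1_{F'}h)\le(1-\delta)^{-1}\mathbb E(\mathbf 1_Fh)$ by the definition of $F'$. The product of all these factors is $\kappa$. □

**Step 3. Survival weights.** For $1\le j\le M$, let $u_j=(j-1)m$ and $J_j=]u_j,jm]$. For $x\in\mathcal S$, define
$$H_j(x)=\{X_s\in x\text{ for some }s\in J_j\},$$
$$S_j(x)=\{X_s\in x\text{ and }T_s>s-u_j\text{ for some }s\in J_j\},$$
$$h_j(x)=\frac1N\sum_{c\in]u_j-N,u_j]}\mathbb P\big(S_j(x)\cap G\mid\mathcal F_{c,u_j}\big),\qquad D_j(x)=\Big\{h_j(x)>\frac{\delta m}N\Big\}.$$
The event $D_j(x)$ says that the recent past makes a visit to $x$ too likely. It belongs to $\mathcal F_{u_j-N,u_j}$. Since $x\subset O$, we also have $H_j(x)\in\mathcal F_{u_j,jm}$. By (5),
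$$\mathbb P\big(H_j(x)\setminus S_j(x)\ \big|\ X_t,\ t\le u_j\big)\le\kappa m/N.\tag{11}$$

Let $\xi_j(x)$ be the indicator of $(H_j(x)\cap A_{jm})\setminus D_j(x)$, and let $\lambda_j(x)=\mathbb E(\xi_j(x)\mid\mathcal F_{u_j})$. Lemma 5.1, with $K=]u_j-N,u_j]$ and $u=u_j$, and (11) give
$$\lambda_j(x)\le\kappa(\kappa+\delta)\,m/N\le(1+\eta)\,m/N.$$
Hence
$$W_j(x)=\prod_{i=1}^j\frac{1-\xi_i(x)}{1-\lambda_i(x)}$$
is a nonnegative $(\mathcal F_{jm})$-martingale of mean one. Since $\tau(1+\eta)<\tau+\eta=1-2\eta$,
$$W_M(x)\le N^{\tau(1+\eta)+o(1)}\le N^{1-2\eta}.\tag{12}$$

Let $j^*=\max(0,[(u_j-2N)/m])$. Each factor in the product is at most $e^{2m/N}$. Therefore
$$W_{j-1}(x)\le e^5\,W_{j^*}(x),\quad\text{and }W_{j^*}(x)\text{ is }\mathcal F_{u_j-2N}\text{-measurable}.\tag{13}$$
We also apply Lemma 5.1 with $K=]u_j-2N,u_j-N]$ and $u=u_j-2N$. For $E\in\mathcal F_{u_j-N,jm}$ and any $\mathcal F_{u_j-2N}$-measurable $V\ge0$, it gives
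$$\mathbb E\big(V\,\mathbf 1_{E\cap A_{jm}}\big)\le\kappa\,\mathbb E(V)\,\mathbb P(E\cap G).\tag{14}$$

**Step 4. The ignored visits.** The weight $W_M(x)$ ignores visits made when $D_j(x)$ occurs. Let $\widehat W(x)=W_M(x)$ if none of the events $E_j=H_j(x)\cap D_j(x)\cap A_{jm}$ occurs, and let $\widehat W(x)=0$ otherwise. We omit $x$ from the notation in this step.

On $D_j$ we have $W_j=W_{j-1}$. The martingale property, (13) and (14) give
$$\mathbb E(W_M-\widehat W)\le\sum_j\mathbb E(W_{j-1}\mathbf 1_{E_j})\le e^5\kappa\sum_j\mathbb P(H_j\cap D_j\cap G).$$
Since $\mathbb Eh_j=\mathbb P(S_j\cap G)$, Markov's inequality and (11) give
$$\mathbb P(H_j\cap D_j\cap G)\le\mathbb P(S_j\cap G)+\frac{\kappa m}N\,\mathbb P(D_j)\le\Big(1+\frac\kappa\delta\Big)\mathbb P(S_j\cap G).$$
By stationarity and (8),
$$\sum_j\mathbb P(S_j\cap G)\le\frac nm\sum_{t=1}^m\mathbb P(X_0\in x,\ t<T_0\le2N)\le\varepsilon.$$
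Thus, uniformly in $x\in\mathcal S$,
$$\mathbb E\big(W_M(x)-\widehat W(x)\big)\le cst\ \varepsilon.\tag{15}$$

**Step 5. Second moments.** Fix $x\ne y$ in $\mathcal S$, and let $\Gamma_j=\mathbb E(W_j(x)W_j(y))$. We have
$$\mathbb E\Big(\frac{(1-\xi_j(x))(1-\xi_j(y))}{(1-\lambda_j(x))(1-\lambda_j(y))}\,\Big|\,\mathcal F_{u_j}\Big)\le1+2\,\mathbb E\big(\xi_j(x)\xi_j(y)\mid\mathcal F_{u_j}\big).$$
Put $P_j=\mathbb P(H_j(x)\cap H_j(y)\cap G)$. By (13) and (14),
$$\Gamma_j\le\Gamma_{j-1}+c_1P_j\,\Gamma_{j^*}.$$
By induction, $\Gamma_M\le\exp(c_1\sum_jP_j)$.

Suppose that $x$ and $y$ are visited at times $s'<s$ of $J_j$, in either order. If $T_s\le s-s'$, we apply (5) with $u=s'$. Otherwise, on $G$, the event defining $q(x,y)$ or $q(y,x)$ occurs, shifted to time $s$. Therefore
$$\sum_jP_j\le\kappa\,\frac{nm}{N^2}+q(x,y)+q(y,x),$$
and $nm/N^2\to0$. By (12), we also have $\Gamma_M\le N^{1-2\eta}$. Combining the two bounds,
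$$\Gamma_M\le(1+o(1))\max\big(\Psi(x,y),\Psi(y,x)\big)\le(1+o(1))\big(\Psi(x,y)+\Psi(y,x)-1\big).$$

**Step 6. Conclusion.** The average of $W_M(x)$ over $x\in\mathcal S$ has mean one. In its second moment, the diagonal terms contribute at most $N^{1-2\eta}/|\mathcal S|\to0$. The other terms contribute at most $1+o(1)$, by Step 5 and (9). So this average tends to $1$ in probability. By (15), so does the average of $\widehat W(x)$.

On the event in (10), a cell with $\widehat W(x)>0$ is not visited up to time $n$. Indeed, a visit during $J_j$ would force either $E_j$ or $\xi_j(x)=1$. By (12), with probability tending to one, the number of such cells is at least $|\mathcal S|/(2N^{1-2\eta})\ge N^\eta/2$. Since $n\ge\tau N\ln N$, the proposition follows. □

### 5.3. Proof of Theorem 2.1

*First item.* Take $p=\lceil N^{\eta/2}\rceil$, and let $O$ be the union of the cells of $\mathcal S_N$. Then $\mu(O)\le2N^{-\eta}$. By the assumption and (7), both $\beta_p$ and $\beta_1^Z$ are $o(1/\ln N)$. By Lemma 3.1, so are $\mathbb P(R_0>0)$ and $\mathbb P(R_0'>0)$. Now
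$$\varphi_N\le2,\qquad\varphi_N(p)=p/m,\qquad\psi_N(r)\le(1+2\ln N)\mathbf 1_{r>0}.$$
Hence $e_N\to0$, and Proposition 3.2 applies.

*Second item.* Fix $p$ with $\beta_p\le\delta^2/16$. Let $O$ be the union of the cells of all the families $\mathcal S_{N_k}$, $k\ge k_0$. Since $\mu(O)\le2\sum_{k\ge k_0}N_k^{-\eta}$, (7) gives $\beta_1^Z\le\delta^2/8$ for $k_0$ large. The finite random variables $R_0$ and $R'_0$ now do not depend on $k$. We claim that
$$\sup_{r\ge1}\sum_{k\ge k_0}\frac{\varphi_{N_k}(r)}{\ln k}<\infty,\qquad\sup_{r\ge1}\sum_{k\ge k_0}\frac{N_k}r\,\mathbf 1_{r\ge N_k}<\infty.\tag{16}$$

The second sum is geometric. For the first, write $r=2^i$ with $i$ real, and $m_k=[N_k/\ln^4N_k]$. Note that $m_k$ is of order $2^k/k^4$. There are three contributions.

- The terms $r/m_k$ with $m_k\ge r$ have a bounded sum.
- The condition $m_k<r\le2N_k$ confines $k$ to $[i-2,\ i+cst\ln(i+2)]$.
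- The condition $N_k^\eta<r\le m_k$ implies $i+1\le k\le i/\eta$. The corresponding terms $1/\ln(N_k/r)\le cst/(k-i)$ add up to at most $cst\ln(i+2)$.

In the last two cases $\ln k\ge cst\ln(i+2)$. This proves (16).

Put $e_k'=e_{N_k}-\mathbb P(R_0\ge N_k)-\mathbb P(R'_0\ge N_k)\ge0$. By (16) and Fubini's theorem, $\sum_ke'_k/(k\ln k)<\infty$. Choose $\theta_k\to0$ so slowly that $\sum_ke_k'/(\theta_k\,k\ln k)<\infty$, and let $\mathcal K=\{k:e'_k>\theta_k\}$. Then $\sum_{k\in\mathcal K}(k\ln k)^{-1}<\infty$, and $e_{N_k}\to0$ outside $\mathcal K$. Proposition 3.2 completes the proof. □

### 5.4. Proof of Proposition 2.3

Among $P$ disjoint balls, at least half have measure at most $2/P$. This proves the first item.

For the second, let $f$ be the density of the absolutely continuous part of $\mu$. By differentiation of measures, $\mu(B(x,\epsilon))/\epsilon^b\to\omega_bf(x)$ for almost every $x$ in the submanifold. Let $a'>\omega_bf_0$. There are $\epsilon_0>0$ and a set $\mathbb M'\subset\mathbb M$ of positive volume such that $\mu(B(x,\epsilon))\le a'\epsilon^b$ for $x\in\mathbb M'$ and $\epsilon\le\epsilon_0$.

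Take a maximal family of points of $\mathbb M'$ at mutual distances greater than $2\epsilon$. The balls of radius $2\epsilon$ around them cover $\mathbb M'$, so there are at least $cst\,\epsilon^{-b}$ points. The balls of radius $\epsilon$ around them are disjoint, as required. Finally, $f_0\operatorname{vol}(\mathbb M)\le\int f\le1$. □

### 5.5. Proofs of Theorem 2.4 and Corollary 2.5

Fix $\lambda<1/a$. Choose $a'>a$, $\tau<1$ and an integer $r$ such that $\tau2^{-1/r}/a'>\lambda$. Let $\mathcal C_N$ be the family of balls given by Definition 2.2 for $\epsilon=(a'N)^{-1/b}$. Apply Theorem 2.1 to each of the sequences $N_{k,i}=\lceil2^{k+i/r}\rceil$, $0\le i<r$. Let $\mathcal K$ be the union of the $r$ exceptional sets.

Let $N(n)$ be the smallest $N_{k,i}$ such that $[\tau N_{k,i}\ln N_{k,i}]\ge n$. Then $N(n)\le(2^{1/r}+o(1))\,n/(\tau\ln n)$. If $U_{N(n)}\ge1$, one of the balls misses $\mathbb X_n$. For large $n$, this implies
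$$d_H(\mathbb X_n,\mathbb M)^b>\frac1{a'N(n)}>\lambda\,\frac{\ln n}n.$$

The integers $n$ that correspond to a given $k$ lie between two constant multiples of $k2^k$. They contribute $O(1/(k\ln k))$ to the series of Definition 1.1. So (3) holds for this $\lambda$ outside a thin set, which is empty if $\beta_n\ln n\to0$.

Now take $\lambda_i\uparrow1/a$. Remove finitely many integers from the $i$-th thin set so that its series is at most $2^{-i}$, and let $\mathcal E$ be the union of the resulting sets. Then $\mathcal E$ is thin and (3) holds for all $\lambda<1/a$. The bound on the mean follows at once. Events whose probabilities tend to one along a subsequence occur infinitely often a.s., which gives the almost sure bound.

For the corollary, let $P$ be the transition kernel. The Harris ergodic theorem states that $\nu P^t\to\pi$ in total variation for every initial law $\nu$. In particular, the stationary chain is $\beta$-mixing. Moreover, for $t_0$ large, the law of $(X_t)_{t>t_0}$ is arbitrarily close in total variation to its stationary version. The first $t_0$ points visit at most $t_0$ balls, whereas Theorem 2.1 leaves $N(n)^\eta/2\to\infty$ balls unvisited. The argument above therefore applies. □

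### 5.6. Proof of Proposition 4.1

Choose $c>0$ and integers $\ell_1<\ell_2<\cdots$ such that $\pi_r=c/\ln\ell_r$ satisfies $\pi_r\le\min(1,b_{\ell_r})$ and $\pi_{r+1}\le\pi_r/2$.

Independently for all $r\ge1$ and $t\in\mathbb Z$, start a *sweep* of level $r$ at time $t$ with probability $\pi_r/\ell_r$. For $0\le i<\ell_r$, this sweep occupies the time $t+i$ and proposes the value $V_{r,t}+i/\ell_r$ modulo $1$. The $V_{r,t}$ are independent and uniform. Since $\sum\pi_r<\infty$, each time is occupied by finitely many sweeps.

Let $X_s$ be the value proposed by the sweep of highest level that occupies $s$, the latest one in case of a tie. If there is none, let $X_s$ be a new independent uniform variable. The sequence is stationary with uniform marginals.

If we delete the sweeps that occupy both $0$ and $n$, then $(X_s)_{s\le0}$ and $(X_s)_{s\ge n}$ become independent. Hence $\beta_n\le3\sum_{\ell_r>n}\pi_r\le6b_n$.

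Let $n_r=\lceil(\lambda/2)\ell_r\ln\ell_r\rceil$. The probability that $[1,n_r]$ contains a whole sweep of level $r$ tends to $1-e^{-c\lambda/2}$. The expected number of such sweeps that overlap another sweep of level at least $r$ is $O(\pi_r)$, which tends to $0$. A sweep without such an overlap gives $d_H(\mathbb X_{n_r},[0,1])\le1/\ell_r$, and $1/\ell_r\le\lambda\ln n_r/n_r$ for large $r$. □

### 5.7. Proof of Proposition 4.2

If such a sequence exists, Theorem 2.4 shows that all but finitely many elements of $\mathcal E_{\mathcal R}$ lie in a thin set. Conversely, suppose that $\sum_{r\in\mathcal R}1/r<\infty$. Choose $w_r\to\infty$ with $1\le w_r\le r$ and $\sum_{r\in\mathcal R}w_r/r<\infty$. Put $K_r=2^{r+1}$.

*Marks.* We attach marks to the binary expansion of a point of $[0,1[$. Position $0$ is a mark. After a mark $j$, the next mark is the first position of the form $j+2^h$, $h\ge0$, that carries the digit $1$. Whether $j$ is a mark depends only on the first $j$ digits. Let $\mathcal D_j$ be the nonempty set of multiples of $2^{-j}$ in $[0,1[$ for which $j$ is a mark.

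Under Lebesgue measure, the marks form a renewal process whose increment equals $2^h$ with probability $2^{-h-1}$. Truncated at $K_r+1$, this increment has mean at least $r/2$. Wald's identity gives
$$\sum_{j=0}^{K_r}2^{-j}|\mathcal D_j|\le cst\ K_r/r.\tag{17}$$

*The sequence.* Let $V$ have independent binary digits, equal to $0$ at the positions $2^h$ and fair elsewhere. For $r\in\mathcal R$ and $0\le j\le K_r$, a *tour* of type $(r,j)$ lists the points $y+2^{-j}V$, $y\in\mathcal D_j$, using a single copy of $V$. Give this type the weight $w_r2^{-j}/K_r$. Give the weight $1$ to the tour made of one uniform point.

Draw independent tours, with probabilities proportional to the weights, and concatenate them. By (17), the mean length of a tour is finite. The unread part of the current tour is then an aperiodic positive Harris chain. Its stationary version yields a $\beta$-mixing sequence with support $[0,1]$.

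*Covering.* Let $r\in\mathcal R$ and $2^{2^r}\le n<2^{2^{r+1}}$. Put $k=[\log_2(n\sqrt{w_r}/K_r)]\le K_r$. Consider a dyadic interval of generation $k$. Let $j$ be its last mark in $[0,k]$, and let $t=k-j$.

The digits $j+1,\dots,k$ of the interval form a word of length $t$ with zeros at the positions $2^h\le t$. So $V$ begins with this word with probability at least $(t+1)2^{-t}$. One tour of type $(r,j)$ with such a $V$ visits *all* the intervals that have this $j$ and this word. Each tour does so with probability at least
$$cst\,\frac{w_r(t+1)}{K_r2^k}\ge cst\,\frac{\sqrt{w_r}\,(t+1)}n.$$
By the law of large numbers, with probability tending to one, the first $[cst\,n]$ tours that start after time $0$ are completed by time $n$. Hence some interval of generation $k$ is missed with probability at most
$$o(1)+\sum_{t\ge0}2^t\exp\big(-cst\,\sqrt{w_r}\,(t+1)\big)\longrightarrow0.$$
If none is missed, then $d_H(\mathbb X_n,[0,1])\le2^{-k}\le cst\,\ln n/(n\sqrt{w_r})$. □

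### 5.8. Proof of Theorem 4.3

We first construct binary sequences that are well balanced and have a small maximal correlation.

**Lemma 5.2.** *There is $\ell_0\ge8$ such that, for each integer $\ell\ge\ell_0$, there is a stationary sequence $(B_i)_{i\in\mathbb Z}$ of fair signs with the following properties.*

1. *For each finite interval $I$, $\ |\sum_{i\in I}B_i|\le\ell^{-1/3}|I|+2\ell^{2/3}$.*
2. *For each finite interval $I$ and $t>0$, $\ \mathbb P(|\sum_{i\in I}B_i|>t)\le2\exp(-t^2/(4\ell|I|))$.*
3. *Its coefficients satisfy $\rho_n^{(\ell)}\to0$ as $n\to\infty$, and $\rho_1^{(\ell)}\to0$ as $\ell\to\infty$.*

**Proof of Lemma 5.2.** Call a word of signs *balanced* if every sum of consecutive letters has modulus at most $\ell^{2/3}$. By Hoeffding's inequality, a uniform word of length at most $2\ell$ is unbalanced with probability at most $\varepsilon_\ell=8\ell^2e^{-\ell^{1/3}/4}$.

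Cut $\mathbb Z$ into blocks by a stationary renewal process whose increments are uniform on $\{\ell,\dots,2\ell\}$. Fill the blocks independently with uniform balanced words. An interval $I$ meets at most $|I|/\ell+2$ blocks, which gives the first item. Given the blocks, their contributions to the sum are independent and symmetric, and the squares of their lengths inside $I$ add up to at most $2\ell|I|$. Hoeffding's inequality gives the second item.

The partial sums of a balanced word lie in an interval of length $\ell^{2/3}$. The last one is at distance at least $\ell^{2/3}/2$ from one of its endpoints. A simple random walk stays in $[0,\ell^{2/3}/2]$ for $2\ell$ steps with probability at least $cst\,\ell^{-1/2}-e^{-\ell^{1/3}/16}\ge1/\ell$. So a uniform extension of a balanced word by at most $2\ell$ letters, on a given side, is balanced with probability at least $1/\ell$.

Condition on the block that contains time $1$. Let $w$ and $w'$ be possible values of its parts in $]-\infty,0]$ and $[1,\infty[$. Their joint probability is at most $2\cdot2^{-|w|-|w'|}$. Their marginal probabilities are at least $2^{-|w|}/\ell$ and $2^{-|w'|}/\ell$. The sequences on the two sides of the block are independent of each other and of its word. The block itself takes at most $2\ell^2$ equally likely values. It follows that
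$$\mathbb P(F\cap F')\le4\ell^4\,\mathbb P(F)\,\mathbb P(F')\qquad\text{for }F\in\sigma(B_i,i\le0),\ F'\in\sigma(B_i,i\ge1).$$
Thus the law of $((B_i)_{i\le0},(B_i)_{i\ge n})$ has a density $L\le4\ell^4$ with respect to the product of its marginals. By the Cauchy–Schwarz inequality under this product law,
$$\big(\rho^{(\ell)}_n\big)^2\le\|L-1\|_2^2\le8\ell^4\beta^B_n.\tag{18}$$

The unread part of the current word is a Markov chain. From any state, it is empty $4\ell$ steps later with probability at least $(\ell+1)^{-2}$. Doeblin's argument gives
$$\beta_n^B\le\big(1-(\ell+1)^{-2}\big)^{[(n-1)/(4\ell)]}.$$
By (18), $\rho_n^{(\ell)}\to0$ as $n\to\infty$.

Finally, replace the letters in $]-\ell^4,\ell^4]$ by independent fair signs. This changes the law of $B$ by at most $cst\,\ell^3\varepsilon_\ell$ in total variation. Indeed, both laws are that close to the one in which all the blocks meeting this window are filled with fair signs. Hence
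$$\beta_1^B\le\beta^B_{2\ell^4+1}+cst\,\ell^3\varepsilon_\ell=o(\ell^{-4}),$$
and (18) gives $\rho_1^{(\ell)}\to0$. □

**Construction.** Let $\ell_k=\max(\ell_0,\lceil\ln^3(k+1)\rceil)$. To each binary word $v$ of length $k\ge0$, attach an independent copy $B^v$ of the sequence of Lemma 5.2 with parameter $\ell_k$.

We define digits $z_1(t),z_2(t),\dots$ recursively. For $v$ of length $k$, enumerate the times $t$ at which $(z_1(t),\dots,z_k(t))=v$ as
$$\cdots<t_0^v\le0<t_1^v<\cdots,\qquad\text{and put}\qquad z_{k+1}(t_i^v)=(1+B_i^v)/2.$$
By the first item of the lemma and induction, these times have gaps bounded by a constant depending only on $k$. So the recursion is well defined. (Alternating sequences $B^v$ would give a sequence of van der Corput type.)

Let $\mathcal H_k$ be the $\sigma$-field generated by the first $k$ digits at all times. The $B^v$ with $|v|=k$ are stationary, mutually independent and independent of $\mathcal H_k$. A time shift only shifts their indices by $\mathcal H_k$-measurable amounts. By induction, the digit process is stationary, and the digits at a fixed time are independent and fair. Distribute them cyclically among the binary expansions of $d$ coordinates. This defines a stationary sequence $(X_t)$, uniform on $[0,1]^d$.

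**The sequence is $\rho$-mixing.** We use the theorem of Csáki and Fischer [6] (see also [4]). It states that, for independent pairs $(\zeta_i,\zeta_i')$, the maximal correlation between $(\zeta_i)_i$ and $(\zeta_i')_i$ is the supremum of the maximal correlations of the pairs.

Let $\varrho_k(n)$ be the coefficient $\rho_n$ of the process of the first $k$ digits, so that $\varrho_0(n)=0$. Each word of length $k$ occurs at least $g_k(n)$ times in $]0,n[$, where $g_k(n)\ge0$ is deterministic and tends to infinity with $n$.

Let $F$ and $F'$ be square integrable functions of the first $k+1$ digits at times $\le0$ and at times $\ge n$ respectively. Given $\mathcal H_k$, they depend on the $(B_i^v)_{i\le0}$ and on the $(B_i^v)_{i>g_k(n)}$ respectively, with $|v|=k$. Hence
$$|\operatorname{Cov}(F,F'\mid\mathcal H_k)|\le\rho^{(\ell_k)}_{g_k(n)+1}\sqrt{\operatorname{Var}(F\mid\mathcal H_k)\operatorname{Var}(F'\mid\mathcal H_k)}.$$
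By stationarity of the $B^v$, the variable $\mathbb E(F\mid\mathcal H_k)$ depends only on the first $k$ digits at times $\le0$, and $\mathbb E(F'\mid\mathcal H_k)$ only on those at times $\ge n$. The formula of total covariance and the Cauchy–Schwarz inequality then give
$$\varrho_{k+1}(n)\le\max\big(\varrho_k(n),\ \rho^{(\ell_k)}_{g_k(n)+1}\big).$$
Thus $\rho_n\le\sup_k\rho^{(\ell_k)}_{g_k(n)+1}$. By the third item of the lemma, the terms with large $k$ are uniformly small and each of the others tends to $0$. So $\rho_n\to0$.

**Covering.** Put $\Lambda=\ln n$, and let $c_v$ be the number of times in $[1,n]$ at which the digits begin with $v$. The two extensions $v'$ of $v$ by one digit satisfy
$$c_{v'}=\frac12\Big(c_v\pm\sum_{i=1}^{c_v}B_i^v\Big),$$
and $c_v$ is independent of $B^v$. There are at most $2n$ words of length at most $\log_2n$, and $\ell_{|v|}\le\Lambda$ for each of them when $n$ is large. By the second item of the lemma and the Borel–Cantelli lemma, a.s. for all large $n$, each of these sums has modulus at most $\Lambda^2\sqrt{c_v}$.

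Let $k_1=[\log_2(n/\Lambda^6)]$. If $|v|=k<k_1$ and $c_v\ge n2^{-k-1}$, then
$$c_{v'}\ge\frac{c_v}2\Big(1-\Lambda^2\sqrt{2^{k+1}/n}\Big).$$
These relative losses add up to $O(1/\Lambda)$. By induction, $c_v\ge n2^{-|v|-1}$ for all $|v|\le k_1$.

There are at most $9\ln\Lambda+2$ levels $k$ in $[k_1,\log_2n]$, and on these levels $(\ln\Lambda)^3\le\ell_k\le2(\ln\Lambda)^3$. If $|v|=k$ and $c_v\ge\ell_k$, the first item of the lemma gives
$$c_{v'}\ge\frac{c_v}2\Big(1-\frac3{\ln\Lambda}\Big).$$
For large $n$, the product of the factors $1-3/\ln\Lambda$ over these levels exceeds $e^{-30}$. So, with $c_0=e^{-30}/2$, we have $c_v\ge c_0n2^{-|v|}$ as long as $c_0n2^{-|v|}\ge2(\ln\Lambda)^3$.

Hence every word of some length $k$ with $2^{-k}\le cst\,(\ln\ln n)^3/n$ occurs by time $n$. Since $d_H(\mathbb X_n,[0,1]^d)\le\sqrt d\ 2^{-[k/d]}$, the theorem follows. □
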